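# A Short Proof of the Second-order Sufficient Condition for $\tilde\ell$-stable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bednařík and Pastor proved the following condition for a function on $\mathbb R^N$ that is continuous near a point and $\tilde\ell$-stable there: if its directional derivatives at the point vanish and its lower second-order Peano derivatives are positive, then the point is an isolated minimizer of order 2. We give a short self-contained proof. It consists of Rolle's argument on a segment and one reflection of a minimizing sequence, and it does not pass through any differentiability or Lipschitz property of the function.

**Key words:** Dini derivative; Peano derivative; $\tilde\ell$-stable function; second difference; isolated minimizer of order 2.

**2000 Mathematics Subject Classification:** 49K10, 26B05

## 1 Introduction

A function may grow quadratically along every ray from a point and still fail to have a minimum there. Second-order sufficient conditions that test one direction at a time therefore need a regularity assumption linking neighbouring rays. This note concerns the assumption used by D. Bednařík and K. Pastor in [BP1].

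Let $S$ be the unit sphere of the Euclidean space $\mathbb R^N$, and let $f:\mathbb R^N\to\mathbb R$. The lower Dini derivative of $f$ at $y$ in a direction $v\in\mathbb R^N$ is

$$f^\ell(y;v)=\liminf_{t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$

It satisfies $f^\ell(y;sv)=sf^\ell(y;v)$ for $s>0$. We write $f'(y;v)$ when the limit exists. If $f'(x;h)$ exists and is finite, the lower second-order Peano derivative is

$$f_P^{\prime\ell}(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf'(x;h)}{t^2/2}.$$

A point $x$ is an *isolated minimizer of order 2* for $f$ if, for some $A>0$, we have $f(y)\ge f(x)+A\|y-x\|^2$ for all $y$ near $x$.

I. Ginchev, A. Guerraggio and M. Rocca treated $C^{1,1}$ functions, that is, differentiable functions with a Lipschitz derivative.

**Theorem 1** [GGR] *Let $f$ be of class $C^{1,1}$ near $x$. If $f'(x)=0$ and $f_P^{\prime\ell}(x;h)>0$ for all $h\in S$, then $x$ is an isolated minimizer of order 2 for $f$.*

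In [BP2] this was extended to functions continuous near $x$ and *$\ell$-stable* at $x$. The latter means that $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for some $K>0$, all $y$ near $x$ and all $h\in S$. V. I. Ivanov [Iv, Lemma 2 and Theorem 4] has a short argument for that class. It compares the derivatives at $y$ and at $x$ in directions that need not be parallel to $y-x$. The next notion provides no such comparison directly, since it relates two points only in the direction of the line joining them.

**Definition 1** [BP1] The function $f$ is *$\tilde\ell$-stable at $x$* if, for some neighbourhood $U$ of $x$ and some $K>0$,

$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\le K\|z-y\|^2,\qquad \forall y,z\in U. \tag{1}$$

The derivatives in (1) are understood to be finite.

The main result of [BP1], Theorem 7 there and Theorem 2 below, extends Theorem 1 to functions continuous near $x$ and $\tilde\ell$-stable at $x$. We know of two earlier ways to obtain it.

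- The original paper shows that $f$ is locally Lipschitz and directionally differentiable, the latter by Rademacher's theorem. It then argues by induction on $N$, using the faces of a simplicial cone and estimates of angles.
- Bednařík and Pastor later identified the $\tilde\ell$-stable functions with the $C^{1,1}$ functions [BP3]. The result follows from this regularity theorem together with Theorem 1, or with Ivanov's argument.

Our proof needs neither the induction nor the regularity theorem. In Section 2 we bound the second differences of $f$. In Section 3 we apply this bound once, along a sequence realizing the lower limit of $(f(y)-f(x))/\|y-x\|^2$. The only results used are the Weierstrass extreme value theorem and the compactness of $S$.

The ingredients have classical sources. Inequality (4) below is W. E. Diewert's mean value theorem [Di], which is also used in [BP1] and [Iv]; we include its proof. Inequality (3) is the midpoint form of semiconcavity [CS]. Passing to a limiting direction is standard, see [Iv]. Cancelling a finite lower or upper limit from both sides of a midpoint inequality is a familiar way to prove that bounded midpoint convex functions are continuous. Our contribution is to apply that device to the second-order quotient, where it replaces the regularity theory.

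## 2 $\tilde\ell$-stability

**Lemma 1** *Let $U\subset\mathbb R^N$ be an open ball on which $f$ is continuous and satisfies* (1). *Then*

$$|f(y+v)-f(y)-f^\ell(y;v)|\le K\|v\|^2\qquad\text{if } y,\ y+v\in U, \tag{2}$$

*and*

$$f(y)+f(y+2v)\le 2f(y+v)+6K\|v\|^2\qquad\text{if } y,\ y+2v\in U. \tag{3}$$

**Proof** Put $c=f(y+v)-f(y)$ and $\varphi(s)=f(y+sv)-cs$ for $s\in[0,1]$. Since $\varphi$ is continuous and $\varphi(0)=\varphi(1)$, it attains its maximum at some $s_1\in[0,1)$ and its minimum at some $s_2\in[0,1)$. Its lower right derivative at $s$ is $f^\ell(y+sv;v)-c$, so

$$f^\ell(y+s_1v;v)\le c\le f^\ell(y+s_2v;v). \tag{4}$$

For $0<s<1$, taking $z=y+sv$ in (1) and dividing by $s$ gives

$$|f^\ell(y+sv;v)-f^\ell(y;v)|\le K\|v\|^2,$$

and this is trivial for $s=0$. Thus both outer terms of (4) are within $K\|v\|^2$ of $f^\ell(y;v)$, and hence so is $c$. This proves (2).

Now write $r(v)=f(y+v)-f(y)-f^\ell(y;v)$. Since $f^\ell(y;2v)=2f^\ell(y;v)$, inequality (2) gives

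$$f(y)+f(y+2v)-2f(y+v)=r(2v)-2r(v)\le 4K\|v\|^2+2K\|v\|^2. \qquad\square$$

## 3 Main result

**Theorem 2** [BP1, Theorem 7] *Suppose that $f:\mathbb R^N\to\mathbb R$ is continuous near $x$ and $\tilde\ell$-stable at $x$, and that*

$$f'(x;h)=0,\qquad f_P^{\prime\ell}(x;h)>0,\qquad\forall h\in S.$$

*Then $x$ is an isolated minimizer of order 2 for $f$.*

**Proof** We may take $x=0$ and $f(0)=0$. Choose a ball $U$ centred at $0$ as in Lemma 1. Since $f^\ell(0;\cdot)=0$, inequality (2) gives $|f(y)|\le K\|y\|^2$ on $U$. Hence

$$m=\liminf_{y\to0,\ y\ne0}\frac{f(y)}{\|y\|^2}$$

is finite. It suffices to show that $m>0$, for then any $A\in(0,m)$ will do.

Choose $t_n\downarrow0$ and $h_n\in S$ with $f(t_nh_n)/t_n^2\to m$. Passing to a subsequence, we may assume that $h_n\to h\in S$. Reflect the point $t_nh$ through $t_nh_n$, that is, put

$$z_n=t_n(2h_n-h).$$

For large $n$, inequality (3) with $y=t_nh$ and $v=t_n(h_n-h)$ gives

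$$\frac{f(t_nh)}{t_n^2}+\frac{f(z_n)}{t_n^2}\le 2\,\frac{f(t_nh_n)}{t_n^2}+6K\|h_n-h\|^2 .$$

The right-hand side tends to $2m$. The first term on the left has lower limit at least $\frac12f_P^{\prime\ell}(0;h)$. The second has lower limit at least $m$, by the definition of $m$ and because $\|z_n\|/t_n\to1$. Therefore

$$\tfrac12f_P^{\prime\ell}(0;h)+m\le 2m. \tag{5}$$

As $m$ is finite, we conclude that $m\ge\frac12f_P^{\prime\ell}(0;h)>0$. $\square$

## 4 Final remarks

**Remark 1** The proof also determines the exact rate of growth. Positivity of the Peano derivative was not used in deriving (5). Moreover, $m\le\frac12f_P^{\prime\ell}(0;k)$ for every $k\in S$, as one sees by restricting $y$ to a ray. Hence, if $f$ is continuous near $x$, $\tilde\ell$-stable at $x$, and $f'(x;\cdot)=0$, then

$$\liminf_{y\to x,\ y\neq x}\frac{f(y)-f(x)}{\|y-x\|^2}=\frac12\min_{h\in S}f_P^{\prime\ell}(x;h),$$

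and the minimum is attained. For such functions the second-order condition in Theorem 2 is therefore necessary as well as sufficient.

**Remark 2** Continuity was used only for the function $\varphi$ in Lemma 1. The same proof thus applies when $f$ is assumed continuous merely along each segment in a ball around $x$, the other hypotheses of Theorem 2 being unchanged.
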